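# Exponentially Small Violation in Online SLA Decomposition over Compliant Domains, and Its Price in Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online end-to-end (e2e) SLA decomposition splits a latency target among $D$ domains whose costs are learned from noisy feedback. The Bayesian Optimization guarantee for this problem allows hard SLA violation of order at least $\sqrt N$ over $N$ decisions. We study how far violation can be reduced when domains are *compliant*: each has a known minimum latency and serves a request with the cheapest of at most $K$ unknown configurations that meets it. Violation can then be exponentially small, at a price in regret. Let the noise be Gaussian, with cost noise levels $1\ge\sigma_1\ge\dots\ge\sigma_D\ge1/N$. For $K\ge5$, $b$ at least logarithmic, and $N\ge b(DK)^3/(\sigma_1\sigma_2)$, we prove that expected violation $e^{-b}$ forces worst-case regret of order**
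$$\sqrt{KN}\Big(\sigma_1+\dots+\sigma_D+\sqrt{b\,(\sigma_1\sigma_2+\sigma_3^2+\dots+\sigma_D^2)}\Big).$$
**Our algorithms attain this bound up to logarithmic factors in two cases: for any $D$ if no domain carries more than 90% of the cost noise variance, and for any such noise levels if $D$ is bounded.**

***Index Terms*—Network slicing; service level agreement; online learning; hard constraint violation; minimax lower bounds**

## I. Introduction

A network slice crosses several domains, such as the access, transport, and core networks. An orchestrator divides the e2e Service Level Agreement (SLA) into domain-level requests, and each domain decides how to serve its own request. The orchestrator must learn which division is cheapest while the slice is running.

The work [1], and its later version [2], formulates this task as online learning with domain-level feedback and heterogeneous sampling cycles. Its Bayesian Optimization algorithm has bounds of the same form for regret and for hard violation, and both grow at least like $\sqrt N$.

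That analysis treats a domain's latency as an arbitrary smooth function of the request. It does not use the fact that domains try to honor their requests. In this paper, we show that this fact permits exponentially small violation, and we determine the regret that must be paid for it.

### A. Challenges

*1) Unknown breakpoints:* A compliant domain's cost drops at unknown request values. The optimum may sit at such a breakpoint in every domain, with no budget to spare. The drops may be arbitrarily small and arbitrarily close together.

*2) Coupled exploration:* Raising one request requires lowering another. The cost of testing one domain therefore depends on the others.

### B. Contributions

All results concern compliant domains with known minimum latencies (Assumptions 1 and 2). The lower bounds and tightness claims hold in the long-horizon regime (4).

*1) Lower bound:* We prove the bound in the abstract for every algorithm (Theorem 2).

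*2) Algorithms:* We give two algorithms whose violation is at most $e^{-b}$ on every run (Theorem 1). They match the lower bound up to logarithmic factors when the noise is balanced or $D$ is bounded (Corollary 1).

*3) Consequences:*

- For fixed $D$, $K\ge5$ and noise levels, and $1/2<\alpha<1$, the least violation compatible with regret $N^\alpha$ is $\exp(-N^{2\alpha-1\pm o(1)})$.
- With equally noisy domains, the cost of learning grows like $D$, but the cost of precision grows only like $\sqrt D$.
- For bounded $D$, the cost of precision is governed by the geometric mean $\sqrt{\sigma_1\sigma_2}$. The noisiest domain's sampling cycle thus enters through its fourth root.

## II. Background and Motivation

### A. Background: Compliant Domains

The transport testbed in [1, Sec. VI-A] serves a request with the cheapest path that is fast enough. We adopt this rule for every domain. The resulting cost functions have jumps, so they lie in no reproducing kernel Hilbert space with a continuous kernel. Compliance therefore replaces the smoothness assumption of [1] and is not a special case of it.

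### B. Motivation

Consider two domains with e2e target 1. Each has an instantaneous configuration of cost $\Delta$ and a free, slower one. The free configurations have latencies $\theta$ and $1-\theta$, where $\theta$ is unknown. Requests that sum to at most $1+e^{-b}$ reach both free configurations only if they locate $\theta$ to about $b$ bits.

Informally, each bit takes $\sigma^2/\Delta^2$ samples and so costs $\sigma^2/\Delta$ in regret. Giving up costs $N\Delta$. Balancing the two suggests regret $\sigma\sqrt{Nb}$. The rest of the paper makes this rigorous for many configurations, many domains, and unequal noise.

## III. Design

### A. System Model and Offline Problem

There are $D\ge2$ domains. A decomposition $x\in[0,\infty)^D$ has latency $F(x)=\sum_if^i(x^i)$ and cost $G(x)=\sum_ig^i(x^i)$. We subtract each domain's known minimum latency and rescale the remaining e2e target to 1.

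**Assumption 1** (Compliance)**.** *Each domain has an unknown menu of at most $K$ configurations. A configuration is a pair (latency, cost) in $[0,\infty)\times[0,1]$, and some configuration has latency 0. The pair $(f^i(z),g^i(z))$ is the cheapest configuration of domain $i$ with latency at most $z$, with ties going to the faster one.*

Thus $f^i(z)\le z$, and $g^i$ is nonincreasing with at most $K$ values. The offline optimum is
$$\mathrm{OPT}=\min\{G(x):F(x)\le1\}.$$
Replacing $x^i$ by $f^i(x^i)$ does not change the configuration used. Hence some optimizer $x_*$ satisfies $\sum_ix_*^i\le1$.

### B. Online Problem

In round $t=1,\dots,N$, the orchestrator chooses $x_t$ and observes noisy values of every $f^i(x_t^i)$ and $g^i(x_t^i)$. Following [1], regret and hard violation are
$$R_N=\sum_{t=1}^N\big(G(x_t)-\mathrm{OPT}\big),\qquad V_N=\sum_{t=1}^N\big(F(x_t)-1\big)^+ .$$

**Assumption 2** (Noise)**.** *All noise terms are independent centered Gaussians with known standard deviations in $[1/N,1]$. The cost noise of domain $i$ has standard deviation $\sigma_i$, and $\sigma_1\ge\dots\ge\sigma_D$.*

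In the notation of [1], $N=T/\tau^{\rm DM}$ and $\sigma_i=R^{i,g}\sqrt{\tau^i/\tau^{\rm DM}}$. Here $\tau^{\rm DM}$ is the decision cycle, $\tau^i$ is the sampling cycle, and $R^{i,g}$ is the noise level of one sample.

For $b\ge1$, let $\mathcal R(b)$ be the infimum of the worst-case expected regret over all algorithms with $\mathbb EV_N\le e^{-b}$ on every instance. We write
$$\Psi=\sigma_1\sigma_2+\sum_{i\ge3}\sigma_i^2 .$$
The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log(ND)$.

**Remark 1.** *Known minimum latencies are necessary. Suppose that domain 1 ignores requests and has latency $1/2$ or $1/2+\varepsilon$. Here $\varepsilon=s/(2\sqrt N)$, where $s$ is its latency noise level. Give domain 2 the menu $\{(0,1),(1/2,0)\}$. By Pinsker's inequality, the two histories are within total variation $1/4$. Expected regret at most $N/4$ in the first case then forces at least $N/2$ expected uses of the free configuration in the second. So $\mathbb EV_N\ge s\sqrt N/4$.*

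## IV. Staircase Surrogate Model

Our algorithms use only cost feedback. They play in *blocks*, each of which repeats one decomposition $x$ for $n$ rounds, where $n$ is a power of two. Let $\hat g^i$ be the block's average cost observation in domain $i$. Set $\iota=2\ln(2D^2N^3)$, $r_i(n)=\sigma_i\sqrt{\iota/n}$, and
$$\underline v^i=r_i(n)\big(\lfloor\hat g^i/r_i(n)\rfloor-1\big),\qquad \overline v^i=\hat g^i+r_i(n).$$

A union bound over domains and time intervals shows that, with probability at least $1-1/(DN)$, every completed block has $|\hat g^i-g^i(x^i)|\le r_i(n)$ for all $i$. Lemmas 1–4 concern the *clipped run*, in which each $\hat g^i$ is projected onto this range and play may continue past round $N$. On the event above, the real and clipped runs agree for $N$ rounds. In the clipped run,
$$g^i(x^i)-3r_i(n)<\underline v^i\le g^i(x^i)\le\overline v^i\le g^i(x^i)+2r_i(n).\tag{1}$$

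Each block is played for a vector $c\ge0$ of hoped-for costs and *watches* some of the domains. A watched domain $i$ *fails* if $\underline v^i>c_i$, and we then store the record $(x^i,\underline v^i)$. The *levels* of domain $i$ are 0 and the second entries of its records. For real $y\ge0$, define
$$l_i(y)=\max\big(\{0\}\cup\{z:(z,v)\text{ is a record of domain }i,\ v>y\}\big).$$
This is a lower estimate of the request needed to obtain cost $y$. It never decreases over time.

Given a cost target $C$, a *candidate* is a vector $c$ of levels with $\sum_ic_i\le C$ and $\sum_il_i(c_i)\le1$.

**Lemma 1** (Surrogate properties)**.**

1. *Rounding $y$ down to a level of domain $i$ leaves $l_i(y)$ unchanged.*
2. *If there is no candidate, then $\mathrm{OPT}>C$.*
3. *If an existing level belongs to no candidate, it belongs to no later candidate.*
4. *If blocks have length at most $\bar n$, each domain has at most $\bar K=1+\min\{3K(1+\log_2\bar n),\,4/r_D(\bar n)\}$ levels.*

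*Proof of Lemma 1.* Part 1 holds because rounding does not change the set of records with $v>y$.

For part 2, suppose $\mathrm{OPT}\le C$ and put $c_i=g^i(x_*^i)$. A record $(z,v)$ with $v>c_i$ has $g^i(z)>g^i(x_*^i)$, so $z<x_*^i$. Hence $\sum_il_i(c_i)\le1$, and rounding $c$ down gives a candidate.

For part 3, round a later candidate down to the earlier levels. The result was a candidate at the earlier time.

For part 4, fix $n$. By (1), each value of $g^i$ allows three values of $\underline v^i$. Recorded values are also multiples of $r_i(n)$ in $(0,1]$. Sum either count over $n$. □

## V. Algorithm Design and Theoretical Analysis

### A. Algorithm Overview

Set $\eta=e^{-b}/N$ and $\beta=1+\log_2(1/\eta)=\widetilde O(b)$. Every decomposition we play will satisfy $\sum_ix^i\le1+\eta$.

The outer loop searches for OPT with a subroutine Test$(C,\Delta)$, which starts without records. A test is *correct* if it rejects only when $\mathrm{OPT}>C$, and otherwise returns a played $x$ with $G(x)\le C+\Delta$. Its *loss* is the sum of $(G(x_t)-C)^++\Delta$ over its rounds.

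---

**Algorithm 1** Search over the cost target

**Input:** final accuracy $W_0$, and Algorithm 2 or 3 as Test.

1. Set $\underline C=0$, $W=D$, and $x^\circ=0$.
2. While $W>W_0$:
   - Run Test$(\underline C+W/3,\;W/3)$.
   - If it rejects, increase $\underline C$ by $W/3$. Otherwise let $x^\circ$ be its output.
   - Replace $W$ by $2W/3$.
3. Play $x^\circ$ in all remaining rounds.

---

The first test is designed for many domains. Requests grow geometrically at levels that keep failing. One domain may accept a slightly higher cost to release budget for all the others, so small cost drops need not all be located precisely. Block lengths are random, which detects drops of every size at the right price.

---

**Algorithm 2** Test$(C,\Delta)$ for many domains

**Define:** $\bar n$ is the least power of two with $\sum_ir_i(\bar n)\le\Delta/10$. The first *phase* has scale $S=1$, and $l_i^0$ denotes $l_i$ at the start of the current phase. Let
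$$\xi_i(y)=l_i(y)+\frac{l_i(y)-l_i^0(y)}4+\frac S{4D}.$$
The *anchor* $a_i(y)$ is the smallest request to domain $i$ in this test whose block gave $\overline v^i\le y+\Delta/4$. It is $\infty$ if there is none.

A *proposal* for a candidate $c$ is the vector $(\xi_i(c_i))_i$ with at most one coordinate replaced by $a_i(c_i)$. It is *admissible* if its sum is at most $1+\eta$.

**Repeat:**

1. If there is no candidate, reject.
2. If no candidate has an admissible proposal, halve $S$ and start a new phase.
3. Otherwise choose a candidate $c$ and an admissible proposal $x$. Draw a power of two $n\le\bar n$ with $\Pr(n\ge2^k)=2^{-k}$ for $2^k\le\bar n$. Play a block of length $n$, watching the unreplaced coordinates. If $\sum_i\overline v^i\le C+\Delta$, return $x$.

---

The second test takes long measurements of the noisiest domain only rarely. It locates the other domains' breakpoints and gives domain 1 the remaining budget.

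---

**Algorithm 3** Test$(C,\Delta)$ for one dominant noise level

**Define:** for $j=1,2$, $n_j$ is the least power of two with $3r_j(n_j)\le\Delta/D$. A *probe* plays blocks of lengths $1,2,4,\dots$ at one point. The last length is $n_2$ for a *short* probe and $n_1$ for a *long* one. A probe stops at the first failure, and *passes* if none occurs.

**Repeat:**

1. If there is no candidate, reject. Otherwise choose a candidate $c$ minimizing $\sum_il_i(c_i)$, and set $s=1+\eta-\sum_il_i(c_i)$.
2. If the level $c_i$ has no *pin* for some $i\ge2$, run a short probe at $x=(l_j(c_j)+s/D)_j$, watching all domains. If it passes:
   - Set $z=x^i$.
   - While $z-l_i(c_i)>\eta/D$, run a short probe watching only $i$, with $x^i$ replaced by $(z+l_i(c_i))/2$. If it passes, move $z$ to this midpoint.
   - Set the pin $z_i(c_i)=z$.
3. If instead all of $c_2,\dots,c_D$ already had pins, run a long probe watching only domain 1, at
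$$x^1=1-\sum_{i\ge2}l_i(c_i)+\frac\eta D,\qquad x^i=z_i(c_i)\quad(i\ge2).$$
If it passes, return $x$.

---

### B. Theoretical Analysis

We first count failures in Algorithm 2. Call a failure *mild* if $\overline v^i\le c_i+\Delta/4$. The key fact is that the bound on mild failures does not depend on $b$.

**Lemma 2** (Failure counts)**.** *In Algorithm 2, each level of each domain has $O(\beta\log D)$ failures, of which $O(\log^2D)$ are mild.*

*Proof of Lemma 2.* We claim that in every phase
$$\sum_il_i^0(c_i)\ge1-S\quad\text{for all real }c\ge0\text{ with }\sum_ic_i\le C.\tag{2}$$
This holds for $S=1$. Under (2), every candidate satisfies
$$\sum_i\big(l_i(c_i)-l_i^0(c_i)\big)\le S,\qquad\sum_i\xi_i(c_i)\le\sum_il_i(c_i)+\frac S2.\tag{3}$$
When step 2 is triggered, every candidate therefore has $\sum_il_i(c_i)>1+\eta-S/2$. Every other level vector with sum at most $C$ has $\sum_il_i(c_i)>1$. Lemma 1(1) now gives (2) for the next phase. Since a candidate exists at that moment, we also get $S>2\eta$. So there are at most $\beta$ phases.

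Fix a level $y$ of domain $i$, and let $d=l_i(y)-l_i^0(y)$. A failure at this level raises $l_i(y)$ to $\xi_i(y)$, which multiplies $d+S/D$ by $5/4$. By (3), $0\le d\le S$ whenever the level is used. It thus fails at most $1+\log_{5/4}(D+1)$ times per phase. This proves the first bound.

Now suppose that its first two mild failures occur at requests $z$ and $z'$, the second in a phase of scale $S_0$. After the first, $l_i(y)\ge z$, so $z'\ge z+S_0/(4D)$. After the second, $a_i(y)\le z$ and $\xi_i(y)\ge z'$ hold permanently. Replacing coordinate $i$ by its anchor then saves at least $S_0/(4D)$.

Consider the first phase with $S\le S_0/(2D)$. By (3), every candidate containing this level has an admissible proposal. A further phase can begin only when no such candidate remains, and by Lemma 1(3) the level is then never used again. All its mild failures except the first therefore lie in $O(\log D)$ phases. □

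**Lemma 3** (Loss with many domains)**.** *For $\Delta\in[N^{-3/2}/3,\,D]$, Algorithm 2 is correct and has expected loss*
$$\widetilde O\Big(\bar K\,\frac{\|\sigma\|_1^2+b\|\sigma\|_2^2}{\Delta}+\bar KDb\Big).$$

*Proof of Lemma 3.* Correctness follows from (1) and Lemma 1(2). Note that $\bar n\le1+200\iota\|\sigma\|_1^2/\Delta^2$. The mean block length is $\lambda=1+\frac12\log_2\bar n=\widetilde O(1)$.

Condition on the history just before a block length is drawn. Let $\epsilon_i=g^i(x^i)-c_i$. Let $U$ be the set of watched domains with $\epsilon_i\ge3r_i(\bar n)$, and let $Y=\sum_{i\in U}\epsilon_i$. An anchored coordinate has $\epsilon_i\le\Delta/4$, so
$$G(x)\le C+\Delta/4+3\Delta/10+Y.$$
The expected loss of the block is thus at most
$$\lambda(Y+2\Delta)\le\lambda\big(3\Delta\,\mathbf 1\{Y\le\Delta/4\}+9Y\big).$$

If $Y\le\Delta/4$ and $n=\bar n$, then (1) gives $\sum_i\overline v^i\le C+\Delta$, and the test ends. Since $\Pr(n=\bar n)=1/\bar n$, the expected number of blocks with $Y\le\Delta/4$ is at most $\bar n$. The indicator terms contribute $\widetilde O(D+\|\sigma\|_1^2/\Delta)$ in total.

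It remains to bound the expected sum of $Y$. For $i\in U$, let $\pi_i$ be the probability that $3r_i(n)\le\epsilon_i$. This event says that $n\ge9\iota\sigma_i^2/\epsilon_i^2$, a threshold that is at most $\bar n$. Hence
$$\epsilon_i/\pi_i\le1+18\iota\sigma_i^2/\epsilon_i.$$
When the event occurs, domain $i$ fails by (1), and we charge $\epsilon_i/\pi_i$ to that failure. The expected total charge equals the expected sum of $Y$. There are two cases.

- If $\epsilon_i>\Delta/8$, the charge is $\widetilde O(1+\sigma_i^2/\Delta)$. By Lemma 2, domain $i$ receives $\widetilde O(\bar Kb)$ such charges.
- If $\epsilon_i\le\Delta/8$, then $\overline v^i\le c_i+5\epsilon_i/3$, so the failure is mild. Since $\epsilon_i\ge3r_i(\bar n)$, the charge is at most $1+6\sigma_i\sqrt{\iota\bar n}=\widetilde O(1+\sigma_i\|\sigma\|_1/\Delta)$. By Lemma 2, domain $i$ receives $\widetilde O(\bar K)$ such charges.

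Summing over $i$ gives the bound. Each round has loss at least $\Delta$, so the test also ends almost surely. □

**Lemma 4** (Loss with one dominant noise level)**.** *For $\Delta\in[N^{-3/2}/3,\,D]$, Algorithm 3 is correct and has loss*
$$\widetilde O\Big(D^4\bar K\,\frac{\sigma_1^2+b\sigma_1\sigma_2}{\Delta}+D^3\bar Kb\Big).$$

*Proof of Lemma 4.* If a watched domain does not fail in a block of length $n$, then $g^i(x^i)\le c_i+3r_i(n)$ by (1). Thus every pin has cost at most $c_i+\Delta/D$, and the same holds for domain 1 after a passed long probe. Together with Lemma 1(2), this proves correctness.

*Number of long probes.* A failed long probe gives $l_1(c_1)>1-\sum_{i\ge2}l_i(c_i)$. The vector $c$ minimized this last sum among candidates with first entry $c_1$, so no such candidate remains. By Lemma 1(3), there are at most $\bar K+1$ long probes.

*Number of short probes.* For a level $y\le C$ of domain $j$, define
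$$\phi=1+\eta-\min\Big\{\sum_il_i(c_i'):c'\ge0,\ c_j'=y,\ \sum_ic_i'\le C\Big\}.$$
This quantity never increases. By Lemma 1(1), it equals $s\in[\eta,2]$ whenever the chosen candidate has $c_j=y$. If domain $j$ then fails in the initial probe of step 2, $\phi$ shrinks by a factor $1-1/D$ or more. So there are $O(D^2\bar K\beta)$ failed initial probes.

Each passed initial probe creates a new pin after $O(\beta)$ bisection probes, because either outcome of a bisection probe halves $z-l_i(c_i)$. The total number of short probes is therefore $O(D^2\bar K\beta)$.

*Loss per probe.* The first block has loss $O(D)$. In a block of length $n\ge2$ of a short probe, every domain satisfies $g^i(x^i)\le c_i+3r_1(n/2)$. Indeed, watched domains survived the previous block, and unwatched ones passed a short probe at the same request. Since $n_j\le1+18\iota D^2\sigma_j^2/\Delta^2$, a short probe has loss
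$$O\big(D+D\sigma_1\sqrt{\iota n_2}+n_2\Delta\big)=\widetilde O\big(D+D^2\sigma_1\sigma_2/\Delta\big).$$
In a long probe, the pinned domains exceed their levels by at most $\Delta$ in total. Its loss is $O(D+\sigma_1\sqrt{\iota n_1}+n_1\Delta)=\widetilde O(D+D^2\sigma_1^2/\Delta)$. Multiplying by the counts proves the lemma. □

**Theorem 1** (Upper bounds)**.** *Under Assumptions 1 and 2, for any $b\ge1$, Algorithm 1 ensures $V_N\le e^{-b}$ on every run. With Algorithm 2 and a suitable $W_0$,*
$$\mathbb ER_N=\widetilde O\Big(\sqrt{KN}\big(\|\sigma\|_1+\sqrt b\,\|\sigma\|_2\big)+DKb\Big).$$
*With Algorithm 3 and a suitable $W_0$,*
$$\mathbb ER_N=\widetilde O\Big(D^2\sqrt{KN}\big(\sigma_1+\sqrt{b\sigma_1\sigma_2}\big)+D^3Kb\Big).$$

*Proof of Theorem 1.* Whatever the observations, every played point has $\sum_ix^i\le1+\eta$. In Algorithm 2 this is admissibility. In Algorithm 3 it follows from the definition of $s$ and from $z_i(c_i)\le l_i(c_i)+\eta/D$. Compliance then gives $V_N\le N\eta=e^{-b}$.

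In the clipped run, correct tests maintain $\underline C\le\mathrm{OPT}$ and $G(x^\circ)\le\underline C+W$. During a test, $\underline C=C-\Delta$, so its regret is at most its loss. Each round after the loop has regret at most $W_0$. The event on which the real run differs adds at most 1 to the expected regret.

Let $A=K(\|\sigma\|_1^2+b\|\sigma\|_2^2)$ for Algorithm 2, and $A=D^4K(\sigma_1^2+b\sigma_1\sigma_2)$ for Algorithm 3. Take $W_0=\sqrt{A/N}\ge N^{-3/2}$. There are $O(\log(ND))$ tests, each with $\Delta\ge W_0/3$ and $\bar K=\widetilde O(K)$. Lemmas 3 and 4 bound the regret by $\widetilde O(A/W_0)+NW_0=\widetilde O(\sqrt{AN})$, plus the stated additive terms. □

## VI. Lower Bounds

We work in the regime
$$K\ge5,\qquad40\ln(NDK)\le b\le\frac{\sigma_1\sigma_2N}{(DK)^3}.\tag{4}$$
Fix any algorithm with $\mathbb EV_N\le e^{-b}$ on every instance. It may use both latency and cost feedback.

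We use three standard facts [10, Chs. 14–15]. Let $\mathbb P,\mathbb Q$ be the laws of the history in two Gaussian environments that differ only in their means.

- $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the $\mathbb P$-expected sum, over all observations, of the squared mean difference divided by twice the variance.
- The total variation distance is at most $\sqrt{\mathrm{KL}/2}$.
- For any event $H$, data processing gives $\mathbb P(H)\ln(1/\mathbb Q(H))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2$. This holds for any two laws.

### A. The Cost of Learning

**Lemma 5.** *Under (4), $\mathcal R(b)\ge\sqrt{KN}\,\|\sigma\|_1/25$.*

*Proof of Lemma 5.* We run the bandit argument of [11] in $J=\lfloor D/2\rfloor$ pairs of domains. Give each of the first $2J$ domains the configurations
$$\Big(\frac k{J(K-1)},\,1-\frac kK\Big),\qquad0\le k<K.$$
A leftover domain has only $(0,0)$. In domain $2j-1$, choose an index $k_j$ uniformly and independently. Reduce its cost by $\varepsilon_j=\frac14\sigma_{2j-1}\sqrt{K/N}<1/K$.

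The optimum uses indices $k_j$ and $K-1-k_j$ in pair $j$. A feasible round has regret at least $\sum_j\varepsilon_j\mathbf 1\{\text{domain }2j-1\text{ does not use }k_j\}$. An infeasible round falls short of this bound by at most $2D$. It also violates the SLA by at least $1/(DK)$, so the expected number of such rounds is at most $DKe^{-b}$.

Fix $j$ and compare with the instance that has no reduction in domain $2j-1$. By Pinsker's and Jensen's inequalities, the expected number of uses of $k_j$, averaged over $k_j$, is at most
$$\frac NK+N\sqrt{\frac{N\varepsilon_j^2}{4K\sigma_{2j-1}^2}}=\frac NK+\frac N8\le\frac N2.$$
The average regret is therefore at least $\frac N2\sum_j\varepsilon_j-2D^2Ke^{-b}$. Finally, use $\sum_{j\le J}\sigma_{2j-1}\ge\|\sigma\|_1/3$ and $e^{-b}\le(NDK)^{-40}$. □

### B. The Cost of Precision

The next construction contains many decompositions that miss the SLA by a tiny amount. A hidden configuration makes one of them feasible.

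**Lemma 6.** *Under (4), $\mathcal R(b)\ge\sqrt{KNb\Psi}/150$.*

*Proof of Lemma 6.*

*Step 1: Parameters.* We pair domains $2j-1$ and $2j$ for $j\le J$, and treat two versions together.

- Version I has $J=\lfloor D/2\rfloor$, heights $h_i=\Delta$ for $i\le2J$, and weights $\omega_j=\sigma_{2j}^2$.
- Version II has $J=1$, heights $h_1=\Delta\sigma_1/\sigma_2$ and $h_2=\Delta$, and weight $\omega_1=\sigma_1\sigma_2$.

Let $\omega=\sum_j\omega_j$. Since $\sum_{i\ge2}\sigma_i^2\le2\sum_{j\le D/2}\sigma_{2j}^2$, one version has $\omega\ge\Psi/3$, and we use that one. Set
$$m=\Big\lfloor\frac{K-1}2\Big\rfloor,\quad\Delta=\sqrt{\frac{m\omega b}{100N}},\quad\zeta=e^{-b/2},\quad M=\lfloor e^{b/4}\rfloor,\quad w=(M+2)\zeta,$$
$$u=2h_1,\quad q_*=u(D-1)(m-1),\quad p_*=1+\zeta-Jw,\quad\kappa=\frac{p_*}{(D-1)(m-1)^2}.$$
Condition (4) gives $b>90$, $m\ge\max\{2,K/3\}$, $\zeta\le(NDK)^{-20}$, $w\le2(NDK)^{-10}$, and $N\Delta^2\ge N^{-2}$. Also $h_1^2\le(Kb/N)\max\{D\sigma_2^2,\sigma_1^3/\sigma_2\}$. It follows that
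$$h_1\le\frac1{DK},\quad\kappa>Jw,\quad N^3w^2\le1,\quad D\zeta\le\frac{N\Delta}{100},\quad\ln\frac MN\ge\frac b5.\tag{5}$$

*Step 2: Instances.* Each domain has *tiers* $k=0,\dots,m-1$, with base latency and base cost
$$(p_{ik},q_{ik})=\begin{cases}\big(\kappa k^2,\ u(m-1-k)\big),&i<D,\\[2pt]\big(p_*-\kappa(D-1)k^2,\ u(D-1)k\big),&i=D.\end{cases}$$
An unpaired domain has exactly these configurations.

For each pair $j$ and tier $k$, draw $\theta_{jk}$ uniformly and independently from $\{2\zeta,3\zeta,\dots,(M+1)\zeta\}$. A paired domain has two configurations in tier $k$. The *fast* one is $(p_{ik},q_{ik}+h_i)$. The *slow* one is $(p_{ik}+\theta_{jk},q_{ik})$ for $i=2j-1$, and $(p_{ik}+w-\theta_{jk},q_{ik})$ for $i=2j$.

By (5), all costs lie in $[0,1]$, and slower configurations are strictly cheaper. The tier selected by a request does not depend on $\theta$.

Call a round *good* if $F(x_t)<1+\zeta=p_*+Jw$. On any instance, the expected number of other rounds is at most $e^{-b}/\zeta=\zeta$.

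Suppose that the domains use tiers $k_1,\dots,k_D$, and let $d_i=k_i-k_D$. The total base cost and base latency are
$$q_*-u\sum_id_i\qquad\text{and}\qquad p_*+\kappa\sum_id_i^2+2\kappa k_D\sum_id_i.$$
If the tiers are not all equal and the base cost is below $q_*+u$, then $\sum_id_i\ge0$. The latency is then at least $p_*+\kappa$, so the round is not good. Equal tiers with every paired domain slow give latency exactly $p_*+Jw$. Hence in a good round:

$(\ast)$ Either the base cost is at least $q_*+u$, or the tiers are equal and some paired domain is not slow.

In particular, a good round has $G(x_t)\ge q_*+\Delta$. Equal tiers with only domain 2 fast are feasible, so $\mathrm{OPT}=q_*+\Delta$. We may assume that $\mathbb E_\theta R_N\le N\Delta$ for every $\theta$, since otherwise the lemma already holds.

*Step 3: Information is paid for in cost.* For each $(j,k)$, define a reference environment. It agrees with instance $\theta$ except when a domain $i$ of pair $j$ is in tier $k$. There its mean latency is $p_{ik}$ and its mean cost is $q_{ik}$. The one exception is domain 2 in Version II, whose mean cost is $q_{2k}+\Delta$. This environment does not depend on $\theta_{jk}$.

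Let $Z_t^{jk}$ be the contribution of the cost observations in round $t$ to the divergence from this reference. The latency observations contribute at most $N^3w^2\le1$ in total. We claim that every good round satisfies
$$\sum_{j,k}\omega_jZ_t^{jk}\le\Delta\big(G(x_t)-q_*\big).\tag{6}$$

In Version I, only fast domains contribute to the left side, each at most $\Delta^2/2$. Each also adds $\Delta$ to a base cost that is at least $q_*$. This gives (6).

In Version II, the left side is at most
$$\sigma_1\sigma_2\Big(\frac{h_1^2}{2\sigma_1^2}+\frac{\Delta^2}{2\sigma_2^2}\Big)=\Delta h_1.$$
It vanishes unless domain 1 is fast or domain 2 is slow. In either case $(\ast)$ gives $G(x_t)\ge q_*+h_1$. This proves (6).

In any round, the left side of (6) is at most $D\Delta$ and the right side is at least $-D\Delta$. Therefore
$$\sum_{j,k}\omega_j\,\mathbb E_\theta\sum_tZ_t^{jk}\le\Delta\big(\mathbb E_\theta R_N+N\Delta+2D\zeta\big)\le3N\Delta^2.$$
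After averaging over $\theta$, some $(j,k)$ has $\mathbb E\sum_tZ_t^{jk}\le3N\Delta^2/(m\omega)=0.03b$. Fix this $(j,k)$.

*Step 4: One breakpoint is not found.* Let $i=2j-1$. Let $H$ be the event that some request to domain $i$ lies in the window
$$[\,p_{ik}+\theta_{jk}-\zeta,\ p_{ik}+\theta_{jk}).$$
Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $\theta$ and the history in the true and reference environments. Step 3 gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le0.03b+1$.

Under $\mathbb Q$, the history is independent of $\theta_{jk}$. The $M$ possible windows are disjoint, so $\mathbb Q(H)\le N/M$. By (5),
$$\mathbb P(H)\le\frac{0.03b+1+\ln2}{b/5}\le\frac12.$$
Fix a value of $\theta$ for which $H$ has probability at most $1/2$.

*Step 5: The hidden configuration.* Add the configuration $(p_{ik}+\theta_{jk}-\zeta,\ q_{ik}+\Delta/2)$ to domain $i$, which now has $2m+1\le K$ configurations. The new one is used exactly for requests in the window. The two instances are identical until such a request is made, so $H$ still has probability at most $1/2$.

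Put all domains in tier $k$, with domain $i$ using the new configuration and the other paired domains slow. The latency is exactly 1, so now $\mathrm{OPT}\le q_*+\Delta/2$.

Statement $(\ast)$ still holds, with the new configuration counted as not slow. Thus every good round has nonnegative regret, and outside $H$ every good round has regret at least $\Delta/2$. By (5),
$$\mathbb ER_N\ge\frac\Delta2\Big(\frac N2-\zeta\Big)-D\zeta\ge\frac{N\Delta}5=\frac{\sqrt{m\omega bN}}{50}\ge\frac{\sqrt{KNb\Psi}}{150}.\qquad\square$$

### C. The Regret–Violation Trade-off

**Theorem 2** (Lower bound)**.** *Under Assumptions 1 and 2 and condition (4),*
$$\mathcal R(b)\ge\frac1{300}\sqrt{KN}\big(\|\sigma\|_1+\sqrt{b\Psi}\big).$$

*Proof of Theorem 2.* Average the bounds of Lemmas 5 and 6. □

**Corollary 1** (Tightness)**.** *Under the conditions of Theorem 2, suppose that $\sigma_1^2\le0.9\|\sigma\|_2^2$ or that $D$ is bounded by a constant. Then*
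$$\mathcal R(b)=\widetilde\Theta\Big(\sqrt{KN}\big(\|\sigma\|_1+\sqrt{b\Psi}\big)\Big).$$

*Proof of Corollary 1.* Condition (4) gives $DKb\le\sqrt{KNb\sigma_1\sigma_2}$, which absorbs the additive terms of Theorem 1. In the first case, $\Psi\ge\sum_{i\ge2}\sigma_i^2\ge\|\sigma\|_2^2/10$, so Algorithm 2 matches Theorem 2. In the second case, Algorithm 3 does. □

**Corollary 2** (Menus of arbitrary size)**.** *Fix $D$ and the noise levels, and allow finite menus of any size. There is a constant $c_0>0$ such that, for large $N$ and $100\ln N\le b\le c_0N$,*
$$\mathcal R(b)=\widetilde\Theta\big(N^{2/3}b^{1/3}\big).$$

*Proof of Corollary 2.* For the lower bound, apply Theorem 2 with $K=\lfloor(\sigma_1\sigma_2N/b)^{1/3}/D\rfloor$. For the upper bound, the second count in Lemma 1(4) gives $\bar K=O(1/\Delta)$. Lemma 3 then bounds the expected loss of a test by $\widetilde O(b/\Delta^2)$. Take $W_0=(b/N)^{1/3}$ in the proof of Theorem 1. □

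**Remark 2.** *Let $\rho_i=R^{i,g}\sqrt{\tau^i}$. When Corollary 1 applies, the optimal time-weighted regret $\tau^{\rm DM}\mathcal R(b)$ is, up to logarithmic factors,*
$$\sqrt{KT}\Big(\sum_i\rho_i+\sqrt{b\big(\rho_1\rho_2+\textstyle\sum_{i\ge3}\rho_i^2\big)}\Big).$$
*The decision cycle cancels. For bounded $D$, the second term depends on the sampling cycles through $(\tau^1\tau^2)^{1/4}$.*

## VII. Related Work and Discussion

### A. Previous work details

The formulation, metrics, and sampling model come from [1], [2], whose algorithm adapts the constrained Bayesian Optimization method of [3]. The recent work [4] studies contextual decomposition under cumulative resource budgets. These methods estimate the constraint from noisy values, whereas ours certify it through compliance. The obstruction in Remark 1 is a standard two-point argument, and [5] studies trade-offs of that kind.

The closest work concerns budget allocation with unknown thresholds. Bachoc et al. [6, Thm. 5] show that two unknown step functions force linear regret when the budget can never be exceeded. The example in Section II-B is a noisy version of theirs. Verma et al. [7] locate one threshold per task by binary search, given a known positive leftover budget and a known lower bound on the jump sizes. Our upper bounds need neither quantity. Our lower bound quantifies the transition to the impossibility in [6], and it charges only actual latency, so requests may sum to any value.

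Bacchiocchi et al. [8] obtain $\widetilde O(\sqrt{KN})$ regret for a one-dimensional reward with $K$ pieces and monotone jumps. The idea of not locating small jumps appears there. With $D$ coupled domains, a tolerance of $\Delta$ in each domain would cost $D\Delta$ per round. The anchors in Lemma 2 let us pay this tolerance only once. Zuo and Joe-Wong [9] treat discrete and continuous budget allocation as a combinatorial bandit. We are not aware of an earlier regret–violation trade-off of the form in Corollary 1.

Several tools are borrowed. Geometric growth of requests follows online covering [12]. The random block lengths are in the spirit of universal restart schedules [13]. The quadratic tiers use the convexity idea behind Behrend's construction [14]. Counting information per located bit is familiar from noisy binary search [15].

### B. Future work

- When $D$ grows and one domain carries nearly all the variance, our bounds can differ by a factor of up to $\widetilde O(D^2)$. We have not closed this gap.
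- Corollary 2 does not determine the dependence on $D$, and we claim no lower bound outside regime (4).
- We have not optimized computation. A direct implementation enumerates candidates, which takes time exponential in $D$.

## VIII. Conclusion

For compliant domains with known minimum latencies, hard SLA violation can be made exponentially small. Over long horizons with bounded menus, the regret needed for violation $e^{-b}$ grows like $\sqrt b$. We determined its dependence on menu size and sampling rates, up to logarithmic factors, for balanced noise with any number of domains and for unbalanced noise with a bounded number of domains.
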